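# A Short Proof of the Algorithmic Barrier to Neural Circuit Understanding

Claude

*Autonomous unpublished manuscript*

## Abstract

Ramaswamy posed six questions about which neurons are sufficient or necessary for a behavior, and argued that each needs exponentially many experiments in the worst case unless P = NP. Here we prove this with one feed-forward construction of threshold neurons, and remove the hypothesis on P and NP. Suppose the connectome is known but the synaptic weights are not. Suppose also that an experiment lasts τ time steps, may force or silence any neuron at any step, and records every spike. Then each question needs Ω(2ⁿ/(τ√n)) experiments on some circuit of n neurons, whereas 2ⁿ always suffice. If the weights are known as well, the same construction shows that all six questions are NP-hard.

---

Optical methods allow an experimenter to drive or silence chosen neurons while recording from the others. It is natural to ask how many such experiments it takes to learn which neurons cause a behavior. Koch (1) and Kumar et al. (2) warned that the possibilities grow combinatorially. Ramaswamy (3) made the question precise. His main theorem states that none of six basic questions can always be answered with sub-exponentially many experiments unless P = NP, even when the connectome is known. The barrier then extends to any notion of understanding from which one of the answers is quickly obtained.

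His proof uses four circuit constructions and reductions from CLIQUE and HITTING SET. Two of the constructions depend on finely tuned spike timing. Sharma and Srivastava (4) later proved PSPACE-hardness of the first four questions for recurrent threshold circuits, by building a binary counter and evaluating quantified formulas. Adolfi, Vilas and Wareham (5) studied the classical and parameterized complexity of related questions for multilayer perceptrons. These hardness arguments all concern running time.

Here we treat the six questions together and count experiments directly. For experiments of polynomial duration that perturb and record spikes, we obtain a worst-case lower bound of 2ⁿ/poly(n), with no complexity assumption. We also recover NP-hardness for a circuit that can be simulated exactly.

The setting is that of (3): a circuit with neuron set V, a fixed stimulus and initial state, and a binary readout of behavior.

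**Definition 1 (Degenerate circuit).** A set N ⊆ V is a *degenerate circuit* if the behavior occurs when exactly the neurons outside N are silenced. It is *minimal* if no proper subset is degenerate, and *minimum* if no degenerate circuit is smaller.

**Definition 2 (Vital set).** A set of neurons is *vital* if it meets every degenerate circuit. It is *minimal* if no proper subset is vital, and *k-vital* if it is vital and has k elements.

The six problems follow. Where k appears, it is part of the input.

1. Find a degenerate circuit of size k, or report that there is none.
2. Find a minimal degenerate circuit of size k, or report that there is none.
3. Find a minimum degenerate circuit.
4. List the 1-vital sets.
5. Count the minimal k-vital sets.
6. Find a minimal k-vital set, or report that there is none.

The proof (Supplementary Text) uses 2m candidate neurons and two switch neurons. The behavior requires that the active candidates pass some tests, and that there be exactly m of them for each active switch. With both switches on, this forces the whole network to be intact. With one switch on, it asks for m candidates that pass the tests. If no such candidates exist, every neuron is indispensable. If they do exist, there is a smaller degenerate circuit, and either switch can stand in for the other. Each of the six answers reveals which case holds. Two choices of tests, one with a hidden solution and one encoding a formula, then give the two results.

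Several ingredients are borrowed. Ramaswamy's construction for Problem 4 already contrasts a working intact network with small subcircuits that work only when they encode a witness. We use the threshold model of (4). The test with a hidden solution is a rescaling of one in Chistikov and Voronenko (6, Lemma 5), and the accompanying adversary argument is standard in query learning (7). The encoding of satisfiability as a hitting-set problem is textbook material. Our contribution is the two-switch construction that carries these arguments to all six problems at once.

As in (3), the bounds concern the worst case and need not describe any particular nervous system. We do not revisit the estimates in (3) of how many experiments fit into an animal's lifetime, and we do not recover the PSPACE-hardness of (4).

## References

1. C. Koch, *Science* **337**, 531 (2012).
2. A. Kumar, I. Vlachos, A. Aertsen, C. Boucsein, *Trends in Neurosciences* **36**, 579 (2013).
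3. V. Ramaswamy, An algorithmic barrier to neural circuit understanding, *bioRxiv* 639724 (2019).
4. V. S. Sharma, P. Srivastava, The PSPACE-hardness of understanding neural circuits, arXiv:2006.08266 (2020).
5. F. Adolfi, M. G. Vilas, T. Wareham, The computational complexity of circuit discovery for inner interpretability, *ICLR* (2025).
6. D. V. Chistikov, A. A. Voronenko, Learning read-once functions using subcube identity queries, arXiv:1007.1073 (2010).
7. D. Angluin, *Machine Learning* **2**, 319 (1988).
8. R. M. Karp, in *Complexity of Computer Computations* (Plenum, 1972), p. 85.
9. R. Impagliazzo, R. Paturi, F. Zane, *Journal of Computer and System Sciences* **63**, 512 (2001).

---

# Supplementary Text

## Preface

The whole proof is in Sections 2.3 to 2.5. The bound on experiments uses no outside result. The bounds on running time use two:

- 3-SAT is NP-complete (8).
- The Exponential Time Hypothesis (ETH) asserts that, for some δ > 0, 3-SAT on m variables cannot be solved in time O(2^{δm}). It implies that 3-SAT on m variables and c clauses cannot be solved in time 2^{o(m+c)} (9).

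## 1 Running time versus number of experiments

The argument in (3) passes from NP-hardness to a count of experiments. Two distinctions matter here. First, an algorithm might perform few experiments and compute for a long time between them. Second, P ≠ NP excludes polynomial running time for an NP-hard problem, but is not known to exclude sub-exponential running time.

We therefore prove two statements. Part (a) of the theorem below is the exponential bound on experiments, which holds whether or not P = NP. Part (b) concerns a fully specified circuit, where no experiments are needed and only time can be counted. It gives the NP-hardness that the reductions in (3) are designed to establish. For an exponential bound on time in that setting, we assume ETH.

## 2 Definitions, construction and proofs

### 2.1 Circuits and experiments

**Definition 3 (Threshold circuit).** A threshold circuit is a directed graph on V (the *connectome*), with integer edge weights, an integer threshold at each neuron, a sensory neuron s and a motor neuron o. Left alone, only s fires at step 0, and a neuron fires at step t + 1 exactly when the total weight it receives from neurons firing at step t reaches its threshold.

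**Definition 4 (Experiment).** An experiment lasts τ ≥ 4 steps. For each neuron and each step, it forces a spike, forbids one, or leaves the neuron alone. It returns all spikes of all neurons. The behavior occurs if o fires. Experiments may be chosen adaptively.

These are special cases of the neural circuits of (3), so lower bounds for them apply to the general class. It is assumed in (3, Supplementary Section 2.2) that an experiment amounts to polynomially many steps, which here means τ ≤ poly(n).

### 2.2 Statement of the result

**Theorem.** *Fix any one of Problems 1–6. The following hold even for feed-forward threshold circuits with n neurons, two hidden layers, and weights and thresholds of magnitude at most n², in which the intact circuit produces the behavior.*

*(a) Let n ≥ 9 and m = ⌊(n − 7)/2⌋. A deterministic algorithm that is given the connectome but not the weights, and is always correct, must on some circuit perform at least*

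$$\frac1\tau\binom{2m}{m}=\Omega\!\left(\frac{2^n}{\tau\sqrt n}\right)$$

*experiments, however long it computes.*

*(b) If the weights and thresholds are also given, the problem is NP-hard. Under ETH, it cannot be solved in time 2^{o(n)}.*

Trying every subset of V answers all six problems with 2ⁿ experiments, so (a) is optimal up to a factor O(τ√n).

### 2.3 One construction for all six problems

Let L be a set of 2m *candidates*, with m ≥ 1. A *test* consists of non-negative integer weights w on L and an integer threshold θ with 1 ≤ θ ≤ w(L), where w(X) denotes the total weight of X. A set X ⊆ L *passes* if w(X) ≥ θ. Thus L passes every test and ∅ passes none. Given r ≥ 1 tests, a *solution* is a set of exactly m candidates that passes all of them.

Build the following circuit, in which u and v are the *switches*. It has n = 2m + r + 6 neurons.

| Layer | Neuron | Inputs and weights | Threshold |
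|---|---|---|---|
| 0 | s | none | 1 |
| 1 | each of L ∪ {u, v} | 1 from s | 1 |
| 2 | one per test (w, θ) | w(x) from each x ∈ L | θ |
| 2 | p | 1 from each candidate, −m from each switch | 0 |
| 2 | q | −1 from each candidate, m from each switch | 0 |
| 3 | o | 1 from each neuron of layer 2 | r + 2 |

Let K be the set of neurons outside layer 1.

**Lemma 1.** *The degenerate circuits are exactly V and the sets K ∪ X ∪ {u} and K ∪ X ∪ {v}, where X is a solution.*

*Proof.* Silence the neurons outside N, and put X = N ∩ L and S = N ∩ {u, v}. The motor neuron needs all of layer 2 to fire together. A test neuron can fire only at step 2, and only if s ∈ N. So a degenerate N contains K.

If N contains K, then the layer-1 neurons firing at step 1 are those of X ∪ S. At step 2, p fires if and only if |X| ≥ m|S|, and q fires if and only if |X| ≤ m|S|. Hence N is degenerate exactly when

$$K\subseteq N,\qquad X\text{ passes every test},\qquad |X|=m|S|.$$

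If |S| = 0, this requires X = ∅, which fails the tests. If |S| = 1, it says that X is a solution. If |S| = 2, it requires X = L, which passes and gives N = V. ∎

**Lemma 2.** *Any correct answer to any one of the six problems tells whether a solution exists, as follows.*

| Problem | No solution | Some solution |
|---|---|---|
| 1 and 2, with k = n − m − 1 | "none" | a set |
| 3 | a set of size n | a set of size n − m − 1 |
| 4 | includes {u} | omits {u} |
| 5, with k = 2 | zero | positive |
| 6, with k = 2 | "none" | a set |

*Proof.* If there is no solution, V is the only degenerate circuit. Every singleton is then vital, so no pair is a minimal vital set.

If there is a solution, there are degenerate circuits other than V. They all have size n − m − 1, so they are minimal and minimum. Every degenerate circuit contains a switch, but one omits u and another omits v. So {u, v} is vital, while {u} and {v} are not. ∎

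### 2.4 Part (a): a hidden solution

*Proof.* Use a single test with threshold m(m + 1), taking two copies of it if n is even. In the circuit C₀, every candidate has weight m. For each m-element set T ⊆ L, the circuit C_T is the same except that the members of T have weight m + 1. All these circuits have the same connectome.

A set X has weight m|X| in C₀, and weight m|X| + |X ∩ T| in C_T. If |X| > m, it passes in both. If |X| ≤ m, it fails in C₀, and passes in C_T only when X = T. So the two tests disagree on T and nowhere else. In particular, C_T has a solution and C₀ has none.

Run the algorithm on C₀, with k as in Lemma 2. At each step of each experiment, note the set of candidates that fire. If there are fewer than $\binom{2m}{m}/\tau$ experiments, some m-element set T is never noted.

Now run the algorithm on C_T. Under the same experiment, the two circuits agree at step 0. If they agree at step t, the set of firing candidates is not T, so they agree at step t + 1. By induction, the algorithm sees the same spikes, chooses the same experiments and gives the same answer on both circuits. By Lemma 2, that answer is wrong for one of them.

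The asymptotic form follows from $\binom{2m}{m}\ge 4^m/(2\sqrt m)$ and 2m ≥ n − 8. ∎

### 2.5 Part (b): a fully specified circuit

*Proof.* Given a 3-CNF formula with m variables and c clauses, let L be its 2m literals. For each clause, and for each pair {x, ¬x}, make a test with threshold 1, weight 1 on those literals and weight 0 elsewhere.

An m-element set that meets all m pairs contains exactly one literal from each, so it is a truth assignment. The solutions are therefore the satisfying assignments. By Lemma 2, a single answer to any of the six problems decides satisfiability. The circuit is built in polynomial time and has n = 3m + c + 6 neurons, which gives both claims. ∎

For the yes/no versions of Problems 1, 2, 3 and 6 considered in (3), this is a Karp reduction. For polynomial τ, the yes/no version of Problem 1 is also in NP, since one simulated experiment checks a proposed set. It is therefore NP-complete.

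### 2.6 Comprehensive notions of understanding

In (3), a notion of understanding is a problem that maps a circuit to a string of polynomial length. It is *comprehensive* if one of the six problems has a polynomial-time Cook reduction to it.

**Corollary.** *Let experiments have polynomial duration. Consider a comprehensive notion whose reduction, given n neurons, makes calls on circuits of at most nᵈ neurons. (Here d = 1 if it simply reads the answer from the understanding of the given circuit.) Establishing this notion needs 2^{Ω(n^{1/d})} experiments on some circuit of at most n neurons. It is NP-hard when the circuit comes with an exact simulator.*

*Proof.* Suppose f(n) experiments suffice for circuits of at most n neurons. Composing with the reduction solves one of the six problems with poly(n)·(1 + f(nᵈ)) experiments. By (a), f(nᵈ) ≥ 2^{Ω(n)}. Composing the reduction with (b) gives NP-hardness. ∎

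## 3 Variations on the construction

None of the following is needed for the theorem.

**Randomized algorithms.** Suppose an algorithm uses at most Q experiments and errs with probability at most 1/3. Choose T uniformly and use the same random bits on C₀ and C_T. By the proof of (a), the answers coincide with probability at least $1-Q\tau/\binom{2m}{m}$. When they coincide, one of them is wrong, so this probability is at most 2/3. Hence $Q\ge\binom{2m}{m}/(3\tau)$.

**Other values of k.** Problem 5 is also hard for k = 1, since the count is n exactly when there is no solution. For Problems 5 and 6 with any fixed k ≥ 3, use k switches and take m coprime to k − 1, adding unused variables in (b) if necessary. Let p and q check the two inequalities that make up

$$(k-1)(|X|-m)=m(|S|-1).$$

Then k − 1 divides |S| − 1, so (|S|, |X|) is (1, m) or (k, 2m). As before, V is the only degenerate circuit if there is no solution. Otherwise the switches form a minimal k-vital set.

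**Excitatory synapses only.** Our layer-1 neurons excite some targets and inhibit others. This can be avoided at the price of one neuron that is not a threshold unit. Replace p and q by a single neuron with weight 1 from each candidate and 2m + 1 from each switch, which fires exactly when its input is 3m + 1 or 6m + 2. Lower the threshold of o by one. These two inputs correspond precisely to (|S|, |X|) = (1, m) and (2, 2m), so both lemmas still hold.

**Analog measurements.** Exact voltage recordings from a linearly summing neuron would reveal its weights, and then only (b) applies. Part (a) survives if the test is instead computed by an all-or-none dendritic event, which alone drives the cell body. The cell body then receives the same input in C₀ and C_T unless the firing candidates are exactly T. The proof is unchanged, even with graded stimulation and exact recording at cell bodies.

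## 4 Conclusion

Each of the six problems contains the same question: is the intact network the only one that produces the behavior? For the circuits above, settling this takes exponentially many polynomial-length spike-recording experiments in the worst case when the weights are hidden, and is NP-hard when they are known. Any efficient general method must therefore ask for less, or assume enough about the circuit to exclude this construction.
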